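# Polynomial-Size Formulations of Overlapping Cardinality Constraints with Nearly the Fewest Integer Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

A system of $q$ overlapping cardinality constraints on $n$ bounded nonnegative variables has two standard mixed-integer formulations. The first is small, but has $n$ binary variables. The second has $\lceil\log_2|\mathcal B|\rceil$ binary variables, where $\mathcal B$ is the set of maximal feasible supports. This is the least possible number of integer variables, but the formulation lists all of $\mathcal B$. We show that every such system has a formulation of polynomial size whose number of binary variables exceeds this minimum by a factor of only $O(\log^3(n+q))$. For circuit constraints of arbitrary order, the factor is $O(\log^2(n+q))$. The first bound extends to constraints with polynomially bounded nonnegative integer weights. Given an upper bound on $|\mathcal B|$, the corresponding formulation can be constructed in polynomial time; unless $\mathcal P=\mathcal{NP}$, this extra input cannot be dropped. The proof gives every maximal support a short description that can be decoded in polynomial time.

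## 1 Introduction

We consider cardinality constrained linear programs

$$
\text{(CCLP)}\qquad \max\{c^\top x \,:\, Ax\le b,\ \ \|x_{K_r}\|_0\le k_r \text{ for all } r\in R,\ \ 0\le x\le u\}.
$$

Here, $V=\{1,\dots,n\}$ indexes the variables, $R=\{1,\dots,q\}$ indexes the cardinality constraints, the bounds $u$ are finite and positive, and $\|\cdot\|_0$ counts nonzero entries. The sets $K_r\subseteq V$ may overlap arbitrarily. If $k_r=|K_r|-1$, the constraint is a *circuit constraint*.

Fischer and Pfetsch [9] study (CCLP) by means of its conflict hypergraph and discuss two reformulations. The first, (MIPPC), attaches a binary variable $y_v$ to every $x_v$ and requires $x_v\le u_vy_v$ and $\sum_{v\in K_r}y_v\le k_r$. The second is a disjunction with one term for each maximal feasible support, or *basis*. They prove that no description of the constraints by affine spaces has fewer terms.

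The two reformulations are economical in different respects. The first has polynomial size. The second can be written with $\lceil\log_2|\mathcal B|\rceil$ binary variables, where $\mathcal B$ is the set of bases, and no formulation has fewer integer variables. For a system with about $2^{\sqrt n}$ bases, one can thus choose between polynomial size with $n$ binary variables and size about $2^{\sqrt n}$ with $\sqrt n$ binary variables. This suggests the following question, which to our knowledge has not been considered:

> *Does every system of cardinality constraints have a formulation that is of polynomial size and, at the same time, has nearly the minimum number of integer variables?*

This article answers the question affirmatively, up to a polylogarithmic factor. No assumption on the overlap, the sizes $|K_r|$, or the right hand sides $k_r$ is needed.

### 1.1 Weighted Constraints and Independence Systems

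Our arguments apply to *weighted cardinality constraints*

$$
a_r(\operatorname{supp}(x))\le k_r\qquad\text{for all } r\in R, \tag{1.1}
$$

where $a_r\in\mathbb Z_+^V$, $k_r\in\mathbb Z_+$, and $a_r(I):=\sum_{v\in I}a_{rv}$. A set $I\subseteq V$ is *independent* if $a_r(I)\le k_r$ for all $r\in R$. The bases are the maximal independent sets. We define

$$
N:=n+q,\qquad \Delta:=\max\Big\{1,\ \max_{r\in R}\big(a_r(V)-k_r\big)\Big\},
$$

and assume $n,q\ge1$. Then $\Delta=1$ for circuit constraints and $\Delta\le n$ for ordinary cardinality constraints.

"Polynomial" always refers to the encoding length of (1.1) and $u$. In particular, cardinality constraints are not expanded into their circuits, of which there may be exponentially many. The symbol $\log$ denotes the binary logarithm.

### 1.2 Literature Overview

Formulations of disjunctions with logarithmically many binary variables were developed by Vielma and Nemhauser [17]. Huchette and Vielma [11] and Lyu et al. [14] construct small formulations from the conflict (hyper)graph, using biclique covers and junction trees. These constructions depend on special structure, or their size grows with the number of terms. The lower bound on the number of integer variables is an instance of the midpoint lemma of Lubin et al. [13].

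For mixed-integer descriptions of convex hulls, Cevallos et al. [5] and Schade et al. [16] prove worst-case lower bounds on the number of integer variables under size restrictions. Bader et al. [2] reduce this number by means of totally unimodular decompositions. Our aim is an upper bound that holds for each individual system.

The combinatorial core of the question is to describe a basis by few bits. For graphs, Alekseev [1] bounds the number of bases by the number of induced matchings. Since an induced matching has at most $\log|\mathcal B|$ edges, this already points to descriptions with $O(\log|\mathcal B|\log n)$ bits, and we claim no improvement for graphs. Yolov [18] extends Alekseev's argument to hypergraphs. His extension loses a factor exponential in the largest circuit size, and he shows that its key step fails if this size is unbounded. Eiter et al. [7] find a new basis with few guessed bits, but their input includes the list of bases found so far. Daskalakis and Golowich [6] study the related task of learning a partial concept class from consistency tests, with a sample size that is essentially cubic in the VC dimension.

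We borrow three ideas. The choice of the set $S$ in Lemma 3.2 adapts the hard-core argument in the container lemma of Campos and Samotij [4, Theorem B]. Lemma 3.3 uses the minimax and sampling argument of Moran and Yehudayoff [15]. The test sets in Section 3.2 are the pairwise independent pools familiar from group testing.

### 1.3 Contribution of this Article

Section 2 recalls that the minimum number of integer variables, over formulations of any size, is $\lceil\log|\mathcal B|\rceil$. Section 3 contains the main work. Given an integer $\ell\ge1$ with $|\mathcal B|\le2^\ell$, we construct a polynomial-time map from strings of

$$
O\big(\ell\,\log^2N\,\log(2\Delta)\big)
$$

bits onto $\mathcal B$. The construction does not need to know any basis in advance.

In Section 4, this map yields a polynomial-size formulation with the same number of binary variables. Its LP relaxation is at least as tight as that of (MIPPC). Section 5 shows that a polynomial-time construction needs the bound $\ell$ unless $\mathcal P=\mathcal{NP}$. It also derives an algorithm for (CCLP) that does not need $\ell$. The results are theoretical: the hidden constants are large, and we make no claim about computational performance.

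## 2 The Minimum Number of Integer Variables

**Notation 2.1.** Let

$$
X:=\{x\in\mathbb R^V \,:\, 0\le x\le u,\ \operatorname{supp}(x)\text{ is independent}\}.
$$

A *formulation of $X$ with $d$ integer variables* is a finite linear system in variables $(x,\xi,z)$ such that $x\in X$ if and only if the system has a solution $(x,\xi,z)$ with $z\in\mathbb Z^d$. We write $\iota$ for the smallest such $d$, with no restriction on the size of the system. The incidence vector of $I\subseteq V$ is denoted by $\chi(I)$.

Adding $Ax\le b$ to a formulation of $X$ gives a mixed-integer program that is equivalent to (CCLP). The following fact is known, see [13, 17]; we include the short proof.

**Lemma 2.2.** *We have $\iota=\lceil\log|\mathcal B|\rceil$. This value is attained by a formulation with binary integer variables whose size is polynomial in the input size and $|\mathcal B|$.*

*Proof.* Consider a formulation with $d$ integer variables. For each $B\in\mathcal B$, choose a solution whose $x$-part equals $u$ on $B$ and zero elsewhere. If $2^d<|\mathcal B|$, then the $z$-parts for two distinct bases $B$ and $B'$ agree modulo 2. The midpoint of these two solutions has an integral $z$-part, and its $x$-part has the dependent support $B\cup B'$. This is a contradiction.

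Conversely, choose distinct vectors $z^B\in\{0,1\}^d$ for $B\in\mathcal B$, where $d=\lceil\log|\mathcal B|\rceil$. Require that $(y,z)$ is a convex combination of the points $(\chi(B),z^B)$ and that $0\le x_v\le u_vy_v$ for all $v\in V$. If $z$ is integral, the combination consists of a single point. □

## 3 Short Descriptions of Bases

It is tempting to describe a basis by a few of its elements. This does not work.

**Example 3.1.** Let the conflict graph consist of a clique on $m$ nodes, with one pendant node attached to each clique node. There are only $m+1$ bases, one of which is the set of all pendant nodes. Every proper subset of this basis also lies in another basis.

We therefore describe a basis $B$ by independent sets that need not be contained in $B$, and let these sets vote. Throughout this section, $\ell\ge1$ is an integer and

$$
\varepsilon:=\tfrac1{128},\qquad h:=\ell/\varepsilon .
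$$

### 3.1 Probes

Let $\mathcal L$ be a finite list of subsets of $V$ that contains $\emptyset$. A *probe* is a union of at most $7h$ members of $\mathcal L$. In this subsection and the next, we assume that a family $\mathcal F$ of independent sets satisfies

$$
|\mathcal F|\le2^\ell,\ \text{ and every independent union of at most $h$ members of $\mathcal L$ lies in some } F\in\mathcal F. \tag{3.1}
$$

If $|\mathcal B|\le2^\ell$, one can take $\mathcal F=\mathcal B$.

**Lemma 3.2.** *Assume (3.1). Let $B$ be independent, let $\mu$ be a probability distribution on $\mathcal L$, and let*

$$
\alpha:=\max_{F\in\mathcal F}\ \mu(\{L\in\mathcal L: L\subseteq F\}).
$$

*Then there is a random probe $P$ such that $\rho(L):=\Pr[P\cup L\text{ is independent}]$ satisfies*

*(i) $\rho(L)\ge1-\varepsilon$ for every $L\in\mathcal L$ with $L\subseteq B$, and*

*(ii) $\sum_{L\in\mathcal L}\mu(L)\rho(L)\le\alpha+\varepsilon$.*

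*Proof.* Set $\beta:=\alpha+\varepsilon$. For $S\subseteq V$, let $\pi_m(S)$ be the probability that $S\cup L_1\cup\dots\cup L_m$ is an independent set, where $L_1,\dots,L_m$ are i.i.d. samples from $\mu$. A union bound over $\mathcal F$ gives $\pi_m(S)\le2^\ell\alpha^m$ for $m\le h$. Since $\beta\ge(1+\varepsilon)\alpha$ and $(1+\varepsilon)^h\ge2^\ell$, we obtain

$$
\pi_m(S)\,\beta^{-m}\le2^\ell\ \text{ for } m\le h,\qquad \pi_h(S)\,\beta^{-h}\le1. \tag{3.2}
$$

Define the potential

$$
\Phi(S):=\sum_{m=0}^{h-1}\pi_m(S)\,\beta^{-m}.
$$

Then $\Phi(\emptyset)\le h2^\ell$ by (3.2), and $\Phi(S)\ge\pi_0(S)=1$ for all $S\subseteq B$.

Start with $S=\emptyset$. As long as some $L\in\mathcal L$ with $L\subseteq B$ satisfies $\Phi(S\cup L)<(1-\varepsilon)\Phi(S)$, replace $S$ by $S\cup L$. The number of steps is at most

$$
\varepsilon^{-1}\ln(h2^\ell)\le 6\ell/\varepsilon=6h.
$$

From now on, $S$ denotes the final set.

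Consider all tuples $(L_1,\dots,L_m)$ with $0\le m<h$ for which $S\cup L_1\cup\dots\cup L_m$ is independent. Draw one of them with probability $\beta^{-m}\mu(L_1)\cdots\mu(L_m)/\Phi(S)$; these probabilities sum to one. The set $P:=S\cup L_1\cup\dots\cup L_m$ is a probe. Because subsets of independent sets are independent,

$$
\rho(L)=\frac{\Phi(S\cup L)}{\Phi(S)}\qquad\text{for all } L\in\mathcal L.
$$

Hence, (i) follows from the stopping rule. For (ii), we use (3.2) and $\pi_0(S)=1$:

$$
\sum_{L\in\mathcal L}\mu(L)\,\Phi(S\cup L)=\sum_{m=0}^{h-1}\pi_{m+1}(S)\,\beta^{-m}=\beta\big(\Phi(S)-1+\pi_h(S)\,\beta^{-h}\big)\le\beta\,\Phi(S).\qquad\square
$$

Given probes $P_1,\dots,P_T$, we call $L\in\mathcal L$ *accepted* if $P_i\cup L$ is independent for at least $(1-2\varepsilon)T$ indices $i$. The next lemma removes the dependence on $\mu$.

**Lemma 3.3.** *Assume (3.1). Let $B$ be independent, and let $T\ge\varepsilon^{-2}\ln(2|\mathcal L|)$ be an integer. Then there are probes $P_1,\dots,P_T$ such that*

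*(i) every $L\in\mathcal L$ with $L\subseteq B$ is accepted, and*

*(ii) there is a random set $F\in\mathcal F$ with $\Pr[L\not\subseteq F]\le\frac1{32}$ for every accepted $L$.*

*Proof.* Let $\mathcal R\subseteq[0,1]^{\mathcal L}$ be the set of vectors $\rho$ that arise from random probes and satisfy Lemma 3.2 (i). Let $\mathcal S$ be the set of vectors $\sigma$ of the form $\sigma(L)=\Pr[L\subseteq F]$ for a random $F\in\mathcal F$. Both sets are nonempty polytopes. By Lemma 3.2,

$$
\max_\mu\ \min_{\rho\in\mathcal R,\ \sigma\in\mathcal S}\ \sum_{L\in\mathcal L}\mu(L)\big(\rho(L)-\sigma(L)\big)\le\varepsilon .
$$

The minimax theorem therefore provides $\rho\in\mathcal R$ and $\sigma\in\mathcal S$ with $\rho(L)\le\sigma(L)+\varepsilon$ for all $L\in\mathcal L$.

Draw $T$ i.i.d. copies $P_1,\dots,P_T$ of the random probe belonging to $\rho$. For fixed $L$, consider the fraction of indices $i$ for which $P_i\cup L$ is independent. By Hoeffding's inequality, it differs from $\rho(L)$ by more than $\varepsilon$ with probability at most $2e^{-2\varepsilon^2T}<1/|\mathcal L|$. Thus, for some outcome, all these differences are at most $\varepsilon$.

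For this outcome, (i) holds because $\rho\in\mathcal R$. Every accepted $L$ satisfies $\rho(L)\ge1-3\varepsilon$, and hence $\sigma(L)\ge1-4\varepsilon=\frac{31}{32}$. This proves (ii). □

Acceptance can be decided from the probes alone. The random set in (ii) is used only in the analysis.

### 3.2 Halving the Excess

An element $t$ lies outside a basis $B$ because $B\cup\{t\}$ violates some constraint $r$. If this is a circuit constraint, the part of $B$ responsible for the violation is one of polynomially many known sets. For a cardinality constraint there may be exponentially many candidates, so we approach it from above.

Fix a prime $p$ with $4n\le p\le8n$. For $r\in R$, $t\in V$, and $W\subseteq V\setminus\{t\}$, the *excess* of $W$ with respect to $(r,t)$ is

$$
e:=a_r(W\cup\{t\})-k_r .
$$

Suppose that $e\ge1$. For $v\in W$ and $f,g\in\{0,\dots,p-1\}$, define

$$
w_v:=\frac1p\left\lceil\frac{p\,\min\{a_{rv},e\}}{4e}\right\rceil,\qquad Y_{fg}:=\{v\in W \,:\, (fv+g)\bmod p<p\,w_v\}.
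$$

We call the $p^2$ sets $Y_{fg}$ the *test sets* of $(r,t,W)$. Let $Y$ denote $Y_{fg}$ for a uniformly random pair $(f,g)$. Since $p>n$, the events $v\in Y$ are pairwise independent, and

$$
\Pr[v\in Y]=w_v\le\tfrac14+\tfrac1p\le\tfrac12 .
$$

If $\mathcal L$ contains the test sets and probes are given, we define the *reduced set*

$$
W':=\{v\in W \,:\, \Pr[v\in Y\text{ and $Y$ is accepted}]\ge w_v/2\}. \tag{3.3}
$$

**Lemma 3.4.** *Let $B$ be independent, $B\subseteq W\subseteq V\setminus\{t\}$, and $a_r(B\cup\{t\})>k_r$. Then $W$ has excess $e\ge1$ with respect to $(r,t)$. Suppose that $\mathcal L$ contains $\{t\}$ and the test sets of $(r,t,W)$, and that the probes satisfy (i) and (ii) of Lemma 3.3. Then*

*(i) $B\subseteq W'$, and*

*(ii) if $\{t\}$ is accepted, the excess of $W'$ is at most $e/2$.*

*Proof.* We have

$$
e=a_r(W\setminus B)+\big(a_r(B\cup\{t\})-k_r\big).
$$

Therefore, $e\ge1$ and $a_r(W\setminus B)<e$. It follows that $w(W\setminus B)\le\frac14+\frac np\le\frac12$. For $v\in B$, pairwise independence yields

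$$
\Pr[v\in Y,\ Y\not\subseteq B]\le w_v\,w(W\setminus B)\le w_v/2 .
$$

All test sets contained in $B$ are accepted, so $v\in W'$. This proves (i).

For (ii), assume that $\{t\}$ is accepted and that the excess of $W'$ is larger than $e/2$. Fix any $F\in\mathcal F$ with $t\in F$. Since $a_r((W'\cap F)\cup\{t\})\le a_r(F)\le k_r$, we get $a_r(W'\setminus F)>e/2$. Consequently,

$$
\sum_{v\in W'\setminus F}\min\{a_{rv},e\}>e/2,\qquad\text{and so}\qquad w(W'\setminus F)>\tfrac18 .
$$

Let $Z\subseteq W'\setminus F$ be inclusion-wise minimal with $\omega:=w(Z)\ge\frac18$. If $Z$ is a singleton, then $\omega\le\frac12$. Otherwise, minimality gives $\omega<\frac14$. We apply the Bonferroni inequality to the events "$v\in Y$ and $Y$ is accepted" for $v\in Z$. By (3.3) and pairwise independence,

$$
\Pr_Y[Y\text{ is accepted},\ Y\not\subseteq F]\ \ge\ \sum_{v\in Z}\frac{w_v}2-\sum_{\substack{v,v'\in Z\\ v<v'}}w_vw_{v'}\ \ge\ \frac{\omega(1-\omega)}2\ \ge\ \frac7{128}.
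$$

Now let $F$ be the random set of Lemma 3.3 (ii), drawn independently of $Y$. It contains $t$ with probability at least $\frac{31}{32}$. Thus,

$$
\Pr_{Y,F}[Y\text{ is accepted},\ Y\not\subseteq F]\ \ge\ \frac{31}{32}\cdot\frac7{128}\ >\ \frac1{32}.
$$

On the other hand, conditioning on $Y$ and applying Lemma 3.3 (ii) bounds the same probability by $\frac1{32}$. This is a contradiction. □

### 3.3 The Decoder

We define a map $D_\ell$ from bit strings to bases. Its parameters are

$$
J:=\lfloor\log\Delta\rfloor+1,\qquad \lambda:=\lceil\log(1+n+64qn^3)\rceil,\qquad T:=\varepsilon^{-2}(\lambda+1).
$$

The decoder maintains a set $U$, initially $V$. For every pair $(r,t)\in R\times V$, it also maintains a set $W_{rt}$, initially $V\setminus\{t\}$. In rounds $j=1,\dots,J$, it performs the following steps.

1. Form the list $\mathcal L_j$ consisting of $\emptyset$, all singletons, and the test sets of all triples $(r,t,W_{rt})$ of positive excess, in a fixed order. Pad the list to length $2^\lambda$ with copies of $\emptyset$.
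2. Read $T$ probes from the input. Each is given by $7h$ positions in $\mathcal L_j$.
3. Remove from $U$ every $t$ for which $\{t\}$ is not accepted.
4. Replace each $W_{rt}$ of positive excess by its reduced set (3.3).

After the last round, the decoder reads a number $j\in\{0,\dots,J\}$, where invalid values count as $0$, and $h$ further positions. If $j=0$, it sets $I:=U$. Otherwise, $I$ is the union of the members of $\mathcal L_j$ at these positions. If $I$ is dependent, it is replaced by $\emptyset$. Finally, $I$ is extended greedily to a basis, which is the output.

The option $j\ge1$ ensures that the image of $D_\ell$ can play the role of $\mathcal F$. This gives a guarantee even if $\ell$ has been chosen too small.

**Theorem 3.5.** *For every system (1.1) and every integer $\ell\ge1$, the map $D_\ell:\{0,1\}^d\to\mathcal B$ has*

$$
d=O\big(\ell\,\log^2N\,\log(2\Delta)\big)
$$

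*input bits, and it can be evaluated in time polynomial in $\ell$ and the input size. Its image either equals $\mathcal B$ or contains more than $2^\ell$ bases. In particular, $D_\ell$ is surjective if $|\mathcal B|\le2^\ell$.*

*Proof.* The number of bits read is $d=7hT\lambda J+h\lambda+\lceil\log(J+1)\rceil$. The stated bound follows from $h=O(\ell)$ and $\lambda,T=O(\log N)$. Each round handles $O(qn^3)$ sets and tests independence $T$ times for each of them. The probabilities in (3.3) are found by counting. Hence, the running time is polynomial.

Let $\mathcal F$ be the image of $D_\ell$, and suppose that $|\mathcal F|\le2^\ell$. The final part of the input has no influence on the lists. By the option $j\ge1$, condition (3.1) therefore holds for every list $\mathcal L_j$ that can occur.

Fix $B\in\mathcal B$. Round by round, choose the probes for $B$ and $\mathcal L_j$ according to Lemma 3.3. This is possible because $T\ge\varepsilon^{-2}\ln(2^{\lambda+1})$. All singletons in $B$ are accepted in every round, so $B\subseteq U$ at the end.

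Now let $t\notin B$. Since $B$ is maximal, there is some $r\in R$ with $a_r(B\cup\{t\})>k_r$. Initially, $W_{rt}$ contains $B$ and has excess at most $\Delta$. By Lemma 3.4 (i), it contains $B$ after every round, so its excess always remains at least 1. If $t$ belonged to the final set $U$, then $\{t\}$ would have been accepted in all rounds. By Lemma 3.4 (ii), the final excess would be at most $\Delta/2^J<1$, which is impossible.

Thus, $U=B$, and the option $j=0$ outputs $B$. This shows that $\mathcal F=\mathcal B$. □

## 4 Mixed-Integer Formulation

Only the input bits of the decoder have to be declared integral. Linear inequalities then force the values of all other bits.

**Theorem 4.1.** *There is a polynomial-time algorithm that receives a system (1.1), rational bounds $u>0$, and an integer $1\le\ell\le n$, and outputs a mixed-integer linear system with*

$$
O\big(\ell\,\log^2N\,\log(2\Delta)\big)
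$$

*binary variables and no other integer variables, such that the following holds.*

*(i) The $x$-part of every solution lies in $X$.*

*(ii) If $|\mathcal B|\le2^\ell$, the system is a formulation of $X$.*

*(iii) The system includes the inequalities*

$$
0\le x_v\le u_vy_v,\quad 0\le y_v\le1\quad(v\in V),\qquad a_r^\top y\le k_r\quad(r\in R), \tag{4.1}
$$

*with continuous variables $y$. Its LP relaxation is therefore at least as tight as that of (MIPPC).*

*Proof.* For fixed data, Theorem 3.5 gives a polynomial-time algorithm for $z\mapsto\chi(D_\ell(z))$. By the standard simulation, we can compute in polynomial time a Boolean circuit for this map that consists of AND and NOT gates.

Introduce a binary variable for each input bit and a continuous variable $\gamma\in[0,1]$ for each gate. For a NOT gate with input $\gamma'$, add the equation $\gamma=1-\gamma'$. For an AND gate with inputs $\gamma'$ and $\gamma''$, add

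$$
\gamma\le\gamma',\qquad\gamma\le\gamma'',\qquad\gamma\ge\gamma'+\gamma''-1 .
$$

Identify the outputs with $y$ and add (4.1).

For binary $z$, induction along the gates shows that the gate constraints have exactly one solution, and that it satisfies $y=\chi(D_\ell(z))$. This vector fulfills the packing inequalities in (4.1). The feasible vectors $x$ are thus exactly those with $0\le x\le u$ whose support lies in a basis in the image of $D_\ell$. The claims follow from Theorem 3.5. □

We can now answer the question from the introduction. Recall that $\iota$ is the minimum number of integer variables over formulations of any size.

**Corollary 4.2.** *For every system (1.1), the set $X$ has a formulation of polynomial size with $O(\iota\log^2N\log(2\Delta))$ binary variables. In particular, there is a polynomial-size formulation with*

*(i) $O(\min\{\iota\log^2N,\ \iota^3\})$ binary variables for circuit constraints, and*

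*(ii) $O(\min\{\iota\log^3N,\ \iota^4\})$ binary variables for cardinality constraints, and more generally whenever the weights are bounded by a fixed polynomial in $N$.*

*Proof.* If $|\mathcal B|\le N$, the formulation of Lemma 2.2 has polynomial size and $\iota$ binary variables. Otherwise, apply Theorem 4.1 with $\ell=\iota\le n$, and note that $\log N\le\iota$. In case (i) we have $\Delta=1$, and in case (ii) we have $\log(2\Delta)=O(\log N)$. □

**Remark 4.3.** For $u=\mathbb 1$, the convex hull of $X$ is the independence system polytope [9, Lemma 3.3]. Corollary 4.2 thus applies to every multidimensional 0/1 knapsack problem with polynomially bounded nonnegative integer weights. If it has $M$ maximal solutions, then its polytope has a polynomial-size mixed-integer extended formulation, in the sense of [5], with $O(\log M\log^3N)$ binary variables.

## 5 Complexity

Corollary 4.2 is an existence statement, whereas the algorithm of Theorem 4.1 is told a bound on $|\mathcal B|$. This distinction is unavoidable, even for conflict graphs.

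**Proposition 5.1.** *Let $0<\delta<1$. Unless $\mathcal P=\mathcal{NP}$, there is no polynomial-time algorithm that, given only a conflict graph on $n$ nodes and the bounds $u=\mathbb 1$, outputs a formulation of $X$ with at most $n^{1-\delta}\iota$ integer variables.*

*Proof.* Let $G$ be a graph with $m$ nodes and stability number $s$. Attach a pendant node to each node of $G$. The bases of the new graph correspond bijectively to the stable sets of $G$: each stable set is completed by the pendant nodes of all nodes outside it. Hence, $2^s\le|\mathcal B|\le(m+1)^s$.

By Lemma 2.2, the number $d$ of integer variables returned by such an algorithm would satisfy

$$
s\le d\le(2m)^{1-\delta}\,\lceil\log(m+1)\rceil\,s .
$$

For large $m$, this approximates $s$ within a factor of $m^{1-\delta/2}$, which is $\mathcal{NP}$-hard by Zuckerman [19]. □

With more time, the alternative in Theorem 3.5 allows us to find a suitable $\ell$ and to verify it.

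**Corollary 5.2.** *Without any given bound on $|\mathcal B|$, one can list all bases of (1.1), and solve (CCLP) with the constraints (1.1), in time*

$$
(2|\mathcal B|)^{O(\log^2N\,\log(2\Delta))}
$$

*times a polynomial in the input size.*

*Proof.* For $\ell=1,2,\dots$, evaluate $D_\ell$ on all inputs. Stop as soon as there are at most $2^\ell$ distinct outputs. This happens for some $\ell\le\log(2|\mathcal B|)$, and by Theorem 3.5 the outputs are then all bases. Finally, solve one linear program for each basis. □

For explicitly listed circuits, better running times are known, see Elbassioni [8]. For general systems (1.1), Boros et al. [3] list the bases in time $(N+|\mathcal B|)^{o(\log(N+|\mathcal B|))}$, up to polynomial factors, building on Fredman and Khachiyan [10]. Their exponent is of order $\log(N+|\mathcal B|)/\log\log(N+|\mathcal B|)$, whereas ours does not grow with $|\mathcal B|$. For cardinality constraints, Corollary 5.2 is asymptotically stronger when $\log|\mathcal B|\ge\log^4N$. For instance, it gives time $2^{O(\sqrt n\log^3n)}$ for polynomially many constraints with at most $2^{\sqrt n}$ bases.

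## 6 Conclusion

For overlapping cardinality constraints on bounded variables, requiring polynomial size increases the necessary number of integer variables by at most a polylogarithmic factor. The reason is that every basis has a nearly shortest description from which it can be recovered in polynomial time.

We have not determined the best possible factor. If Theorem 3.5 held for circuit constraints with $d=O(\ell+\log N)$, then the bases of every hypergraph could be listed in output-polynomial time. Kobayashi et al. [12] show that this is incompatible with the exponential time hypothesis. Their result does not exclude the mere existence of polynomial-size formulations with $O(\iota)$ integer variables, and this question remains open. We also do not know whether the factor $\log(2\Delta)$ is necessary. It can make our bound trivial for exponentially large weights.
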